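# One Geometric Learning Rate Schedule Is Near-Optimal for Q-Learning in Every Environment

Claude

*Autonomous unpublished manuscript*

**Abstract**
This paper asks how much can be gained by tuning the learning rate schedule of Q-learning to the environment, and shows that the gain is logarithmic. One geometrically decaying schedule, run for $O(T\log T)$ rounds, competes with every non-increasing schedule of length $T$ on every finite Markov decision process. From the usual optimistic start, its mean absolute error is at most twice that of the rival at every state-action pair, up to a negligible term. The proof is a convex comparison that never estimates either error. In a game between the tuner and the environment, the price of not knowing the environment is exactly of order $\log H$, where $H$ is the effective horizon. Constant, linear and cosine schedules pay a power of $H$. Under synchronous sampling the comparison extends to arbitrary schedules in the maximum norm, with polylogarithmic overhead and a lower-order remainder.

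## 1 - Introduction

Q-learning (Watkins & Dayan, 1992) estimates optimal action values by the update

$$Q(s,a)\leftarrow(1-\alpha)Q(s,a)+\alpha\big[r+\gamma\max_{a'}Q(s',a')\big].$$

Large learning rates propagate rewards quickly, while small ones suppress noise and the upward bias that the maximum creates. The balance depends on transition structure, variances and near-ties between actions, so the rate is usually tuned anew for each problem. Osei Bonsu (2024) argued on geometric and game-theoretic grounds for an equilibrium rate of about 0.707. That proposal raises a basic question: is there one choice of learning rates that is nearly the best choice in every environment?

Even-Dar and Mansour (2003) and Wainwright (2019) bound the error of particular schedules. Li et al. (2024) determine the worst-case sample complexity of constant and rescaled linear rates. Bonnerjee et al. (2026) analyze rates that decay polynomially to zero, and Peng (2026) calibrates a constant rate from visit counts. Khamaru et al. (2021) obtain instance-dependent guarantees for a different, variance-reduced algorithm. None of these results compares a schedule with the best schedule for the given environment.

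The closest earlier work concerns least squares. Ge et al. (2019) show that geometric step decay is nearly minimax optimal, Wu et al. (2022) compare it with polynomial decay instance by instance, and Pan et al. (2022) fit schedules to the spectrum. Those analyses use the linearity of the recursion. For Q-learning, no comparable formula for the error is available.

Our approach avoids the need for one. We randomize the geometric schedule backward in time, preserving conditional means, until it contains the rival schedule. Convexity shows that this randomization can only increase the loss. Convex orders and their propagation through recursions are classical (Shaked & Shanthikumar, 2007; Pagès, 2016), as is overestimation in Q-learning (Thrun & Schwartz, 1993). To our knowledge, the backward randomization and the three theorems below are new.

## 2 - Key Definitions

1. Environment:
   - A finite Markov decision process (MDP) has $d$ state-action pairs $x=(s,a)$, rewards in $[0,1]$, discount $\gamma<1$ and horizon $H=1/(1-\gamma)$. Its Bellman optimality operator is $\mathcal B$, with fixed point $Q^*$.
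   - Tables lie in $[0,H]^d$, and $H\mathbf 1$ is the *top table*. The error of a table is $e=Q-Q^*$.
   - If $P^*$ is the transition matrix on pairs under an optimal policy, then $\mathcal BQ-Q^*\ge\gamma P^*e$.

2. Round:
   - A round selects a random set of pairs and supplies a transition $(r,s')$ for each. Given that $x$ is selected, its transition follows the law of the MDP. Rounds are independent and identically distributed, and $\mu$ is the least selection probability.
   - Put $\widehat{\mathcal B}Q(x)=r+\gamma\max_{a'}Q(s',a')$ if $x$ is selected, and $\widehat{\mathcal B}Q(x)=Q(x)$ otherwise.
   - In *synchronous* sampling, all pairs receive independent transitions. Other examples are one pair drawn from a fixed distribution, or one episode of a fixed behavior policy when the state records the time step.

3. Schedule:
   - A schedule $\alpha\in[0,1]^T$ is a deterministic sequence. It defines $Q_t=(1-\alpha_t)Q_{t-1}+\alpha_t\widehat{\mathcal B}_tQ_{t-1}$. We write $Q^\alpha$ for the final table and $e^\alpha$ for its error.
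   - Each step preserves $[0,H]^d$, and each new entry is a **convex, non-decreasing** function of the old table. The same holds for compositions of steps. A synchronous step contracts the maximum norm $\|\cdot\|$ by $1-\alpha_t/H$.
   - By Jensen's inequality, for $\delta\ge0$,
$$\mathbb Ee_{t-1}\ge-\delta\mathbf 1\quad\Longrightarrow\quad\mathbb Ee_t\ge-(1-\alpha_t\mu/H)\,\delta\mathbf 1.\tag{1}$$

4. Lag:
   - The lag of step $t$ is $z_t=\sum_{k>t}\alpha_k$. The intervals $[z_t,z_t+\alpha_t)$ tile $[0,u)$, where $u=\sum_t\alpha_t$ is the *total rate*.

5. Geometric Schedule:
   - For an integer $m\ge1$, it is
$$g_i=(1+1/m)^{-i},\qquad 0\le i<N=\lceil3(m+1)\ln(m+1)\rceil.$$
   - Its infinite continuation satisfies $\sum_{k>i}g_k=mg_i$ and $\sum_{k\ge N}g_k\le(m+1)^{-2}$.

6. Losses:
   - $L(\alpha)=\max_x\mathbb E|e^\alpha(x)|$, starting from the top table.
   - $L_\infty(\alpha)=\sup_{Q_0\in[0,H]^d}\mathbb E\|e^\alpha\|$.

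We write $y_+=\max(y,0)$ and $y_-=\max(-y,0)$ entrywise. The letters $c,C$ denote positive absolute constants that may change between lines.

## 3 - Theorem 1

*Let $m\ge2T$ and $\eta=Te^{-m/8}+(m+1)^{-2}$. Take any MDP, any sampling model from Section 2, and any non-increasing schedule $\alpha$ of length $T$ started from the top table. Start the geometric schedule from any table. Then, for every convex, non-decreasing, 1-Lipschitz function $f$ on $[0,H]^d$,*

$$\mathbb Ef(Q^g)\le\mathbb Ef(Q^\alpha)+H\eta.$$

The rival $\alpha$ may be designed with full knowledge of the MDP and of $f$. The geometric schedule does not even use $\gamma$.

**Lemma 1:** Let $A_{M-1},\dots,A_0\in[0,1]$ be random rates, drawn in that order and independently of the rounds. Suppose that $A_i$ has conditional mean $g_i$ given the preceding draws. Then the run with rates $(A_0,\dots,A_{M-1})$ has expected $f$ at least that of the run with rates $(g_0,\dots,g_{M-1})$.

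Proof: Fix the samples, and let $\Phi(c_0,\dots,c_{M-1})$ be $f$ of the final table under rates $c_i$. The table after round $i$ is affine in $c_i$, and the remaining steps followed by $f$ form a convex function. Hence $\Phi$ is convex in each variable separately. Conditional Jensen gives

$$\mathbb E\Phi(g_0,\dots,g_i,A_{i+1},\dots,A_{M-1})\le\mathbb E\Phi(g_0,\dots,g_{i-1},A_i,\dots,A_{M-1}).$$

Chain these inequalities from $i=M-1$ to $0$, and average over the samples. ∎

**Lemma 2:** Suppose $1\ge\alpha_1\ge\dots\ge\alpha_T>0$. For all large $M$, there are rates as in Lemma 1 which, with probability at least $1-Te^{-m/8}$, consist of a prefix followed by $\alpha_1,\dots,\alpha_T$ in order, with only zeros between and after them.

Proof: Take independent uniform variables $U_i$ on $[0,1]$, and a pointer $p=T$. For $i=M-1,\dots,0$, proceed as follows.

- If $p=0$ or $g_i>\alpha_p$, set $A_i=g_i$.
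- Otherwise, if $U_i\le g_i/\alpha_p$, set $A_i=\alpha_p$ and decrease $p$ by one. If $U_i>g_i/\alpha_p$, set $A_i=0$.

The conditional mean of $A_i$ is always $g_i$. If the pointer reaches zero, the rates have the required form.

Suppose instead that the pointer ends at $t\ge1$. Consider any $i$ with $g_i\le\alpha_t$ and $U_i\le g_i/\alpha_t$, and let $p\ge t$ be the pointer at that moment. If $g_i>\alpha_p$, the pointer would never move again, because $g_i$ grows as $i$ decreases. This would force $p=t$, a contradiction. Therefore $g_i\le\alpha_p\le\alpha_t$, and the pointer moves at $i$. It follows that

$$Z_t:=\#\{i<M:\ g_i\le\alpha_t,\ U_i\le g_i/\alpha_t\}<T.$$

On the other hand, the identity $\sum_{k>i}g_k=mg_i$ gives

$$\sum_{i\ge0:\ g_i\le a}g_i>ma\qquad\text{for every }a\in(0,1].\tag{2}$$

So, for large $M$, each $Z_t$ is a sum of independent indicators with mean at least $m\ge2T$. Chernoff's bound gives $\mathbb P(Z_t<T)\le e^{-m/8}$. Take a union bound over $t$. ∎

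**Proof of Theorem 1:** Delete any final zeros of $\alpha$, and condition on the rates from Lemma 2.

When the construction succeeds, the table after the prefix is at most the top table. Raising it to the top table can only increase the final value of $f$. The rounds carrying $\alpha_1,\dots,\alpha_T$ were chosen independently of the samples, so the resulting table has the law of $Q^\alpha$.

When the construction fails, we lose at most $H$, which bounds the oscillation of $f$. By Lemma 1, the table $Q_{[M]}$ after $M$ geometric rounds satisfies

$$\mathbb Ef(Q_{[M]})\le\mathbb Ef(Q^\alpha)+HTe^{-m/8}\qquad\text{for all large }M.\tag{3}$$

Finally, $\|Q_{[M]}-Q^g\|\le H\sum_{i\ge N}g_i\le H(m+1)^{-2}$. ∎

**Corollary 1:** In the setting of Theorem 1, at every pair $x$,

$$\mathbb E|e^g(x)|\le2\,\mathbb E|e^\alpha(x)|+2H\eta+He^{-\mu m/H}.$$

The last term is absent if the geometric run starts at or above $Q^*$.

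Proof: Apply Theorem 1 to $f(Q)=(Q(x)-Q^*(x))_+$. Then use $|e|=2e_+-e$, equation (1), and $\sum_{i<N}g_i\ge m$. ∎

For $m=2T$ we have $N=O(T\log T)$ and $\eta=O(T^{-2})$.

## 4 - Theorem 2

*Fix $K\ge4$, let $T$ be sufficiently large in terms of $K$, and let $\ln^2T\le H\le\sqrt T$. Under synchronous sampling, call a schedule $\beta$ **competitive** if*

$$L(\beta)\le K\,L(\alpha)+T^{-1/2}\tag{4}$$

*for every MDP with horizon $H$ and every non-increasing $\alpha$ of length $T$. The least length $N_*$ of a competitive schedule satisfies*

$$cK^{-2}\,T\ln H\le N_*\le C\,T\ln H.$$

Proof:

### 4.1 - Game Setup

The tuner knows $T$ and $H$ and announces any schedule $\beta$, monotone or not. The environment answers with an MDP and a rival $\alpha$. The tuner wins if (4) holds. We give a strategy for each player.

### 4.2 - The Tuner's Strategy

Let $m=2T$ and $\Lambda=1+2H\ln T$. Keep only those terms of the infinite geometric schedule for which

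$$\tfrac14<\sum_{k\ge i}g_k\le\Lambda.$$

There are at most $1+(m+1)\ln(4\Lambda)\le CT\ln H$ of them. Call this schedule $\beta$.

First omit only the initial terms. By contraction, this changes $Q_{[M]}$ by at most $He^{-(\Lambda-1)/H}=HT^{-2}$ for large $M$. By (3), the resulting run ends with

$$\max_x\mathbb Ee(x)_+\le L(\alpha)+H(Te^{-T/4}+T^{-2}).$$

Along this run $\mathbb Ee\ge0$ by (1), so $\mathbb Ee_-\le\mathbb Ee_+$. If a step of rate $g$ takes $e$ to $e'$, Jensen's inequality gives

$$\mathbb Ee'(x)_+\ge\mathbb E\big((1-g)e(x)+g\gamma P^*e(x)\big)_+\ge(1-g)\mathbb Ee(x)_+-g\max_y\mathbb Ee(y)_+.$$

Thus the step multiplies $\max_x\mathbb Ee(x)_+$ by at least $1-2g$. The steps after $\beta$ have total rate at most $1/4$, so together they multiply it by at least $1/2$. Hence

$$L(\beta)\le4L(\alpha)+4H(Te^{-T/4}+T^{-2}),$$

which implies (4).

### 4.3 - Game Environment

Let $n$ be a power of two in $[\ln T,H/4]$. Consider a chain with one action and states $0,\dots,2n,\partial$. State $h\ge1$ moves to $h-1$, state $0$ moves to $\partial$, and $\partial$ is absorbing. The reward at state $0$ is a fair coin in $\{0,1\}$, and all other rewards vanish.

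For a schedule $\beta$, let $J_t=\sum_{k>t}B_k$, where the $B_k$ are independent Bernoulli variables of means $\beta_k$. Put $p_t(h)=\mathbb P(J_t=h)$. Unrolling the recursion gives

$$e^\beta(h)=b_h+\frac{\gamma^h}{2}\sum_t\beta_tp_t(h)\varepsilon_t.$$

Here the $\varepsilon_t$ are independent fair signs, and $b_h$ is deterministic with $|b_h|\le H\prod_t(1-\beta_t/H)$. Write $v_h=\sum_t\beta_t^2p_t(h)^2$. Since $\gamma^h\ge1/2$, symmetry and Khintchine's inequality give

$$c\sqrt{v_h}\le\mathbb E|e^\beta(h)|\le|b_h|+\sqrt{v_h}.$$

*A good rival.* Use rate 1 for $\lfloor T/2\rfloor$ rounds, and then $\alpha_{T+1-k}=64nk/T^2$ for $k=\lceil T/2\rceil,\dots,1$. The initial error falls below $T^{-1/2}$ at every state, including $\partial$.

The number $\alpha_tp_t(h)$ is the probability that $t$ is the $(h+1)$-th success counted from the end. These numbers sum over $t$ to at most one, so $v_h\le\max_t\alpha_tp_t(h)$.

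In the first half, $\mathbb EJ_t\ge8n$, and Chernoff's bound gives $p_t(h)\le e^{-n}\le1/T$. In the second half, all rates are at most $1/2$, and $\alpha_t\le C\sqrt{n(1+z_t)}/T$. Fourier inversion, with $|\mathbb Ee^{i\theta J_t}|\le\exp(-2\operatorname{Var}(J_t)\sin^2(\theta/2))$, gives $p_t(h)\le C/\sqrt{1+z_t}$. Therefore $v_h\le C\sqrt n/T$, and

$$L(\alpha)\le Cn^{1/4}T^{-1/2}.\tag{5}$$

*Any competitive schedule.* If $\beta$ has total rate less than $n$, its error at $\partial$ is at least $3H/4$, which contradicts (4) and (5). Otherwise, let $N_n$ count its steps with lag in $[n/2,n)$. Their rates sum to at least $n/2-1\ge n/4$.

For each such step, Chebyshev's inequality places $J_t$ within $2\sqrt n$ of $z_t$ with probability at least $3/4$. By Cauchy–Schwarz, $\sum_{h\le2n}p_t(h)^2\ge1/(8\sqrt n)$. Summing over these steps and using Cauchy–Schwarz again gives

$$\max_hv_h\ge\frac{(n/4)^2}{(2n+1)\,8\sqrt n\,N_n},\qquad\text{so}\qquad L(\beta)\ge cn^{1/4}N_n^{-1/2}.\tag{6}$$

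Equations (4)–(6) force $N_n\ge cT/K^2$. There are at least $c\ln H$ admissible values of $n$, and their lag ranges are disjoint. ∎

## 5 - Discussion of Results

Taking $H=\sqrt T$ in Theorem 2 shows that the factor $\log T$ in Theorem 1 cannot be improved. The same proof separates geometric decay from the usual alternatives.

**Corollary 2:** In the setting of Theorem 2, suppose that $\beta_i=a(1-i/N)^\nu$, $0\le i<N$, is competitive for some $a\in(0,1]$ and $\nu\ge0$. Then

$$N\ge c_{K,\nu}\,T\,(H/\ln T)^{1/(\nu+1)}.$$

Proof: By Section 4.3, the total rate is $u\ge H/8$, and at least $cT/K^2$ steps have lag below $2\ln T$. The last $k$ steps have total rate at least $u(k/N)^{\nu+1}/(\nu+1)$. Comparing these bounds proves the claim. ∎

Up to logarithms, a constant rate therefore pays a factor $H$ and linear decay pays $H^{1/2}$. Cosine decay is within constant factors of the case $\nu=2$, so the same proof gives it the factor $H^{1/3}$.

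The number 0.707 does work as a ratio. A schedule that starts at 1 and is multiplied by $1/\sqrt2$ every $T$ rounds satisfies (2) with $m=2T$, and hence satisfies (3).

The chain also shows that two restrictions are needed.

- **The rate must be common to all pairs.** Use rate 1 everywhere for half the budget, then switch state $0$ alone to rates $1,1/2,1/3,\dots$. The loss is $O(T^{-1/2})$. By (6), a common schedule needs $cT\sqrt n$ rounds to match it.
- **Entrywise comparison needs monotone rivals.** Use rate 1 for half the budget, then $1,1/2,1/3,\dots$, and finish with $h$ steps of rate 1. The error at state $h$ is $O(T^{-1/2})$. No schedule with $o(T\sqrt n)$ rounds matches this for all $h$.

In the maximum norm, however, monotonicity can be dropped.

## 6 - Theorem 3

*Assume synchronous sampling and $H,T\ge2$. Put $\iota=\ln(2dHT)$ and $m=\lceil C_0\iota^3T\rceil$, for a sufficiently large absolute constant $C_0$. For every MDP and **every** schedule $\alpha\in[0,1]^T$,*

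$$L_\infty(g)\le4L_\infty(\alpha)+C\mathcal E,\qquad\mathcal E=\iota^3H^4T^{-3/5}.$$

This covers warm-up, restarts and cyclic schedules. The geometric schedule has length $O(\iota^4T)$, and the remainder is of smaller order in $T$ than $T^{-1/2}$.

We reduce both runs to a common deterministic flow disturbed by independent kicks. Set

$$w=T^{-1/5},\qquad U=8H\iota,\qquad b=U/T.$$

The theorem is trivial if $\mathcal E\ge cH$. We may therefore assume $b\le w/2$ and $U\le m$.

Let $\xi_t=\widehat{\mathcal B}_tQ^*-Q^*$. Its entries are independent, centered and bounded by $H$. Denote their variances by $\sigma(x)^2$.

Put $G(e)=\mathcal B(Q^*+e)-Q^*$, and let $S_\tau$ be the flow of $\dot e=G(e)-e$ on $\mathbb R^d$. As a limit of Euler steps, $S_\tau$ is convex, non-decreasing and nonexpansive, and it fixes $0$. It also dominates the linear flow $e^{-\tau(I-\gamma P^*)}$. For a finite sequence of vectors $X=(X_0,X_1,\dots)$, define

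$$\Gamma(X)=X_0+S_w\big(X_1+S_w(X_2+\cdots)\big).$$

Then $\Gamma$ is convex, dominates the corresponding linear map $\Gamma^{\rm lin}$, and satisfies

$$\|\Gamma(X)-\Gamma(X')\|\le\sum_j\|X_j-X'_j\|.\tag{7}$$

For a finite sequence $\lambda\ge0$, let $\Psi(\lambda)=\mathbb E\|\Gamma(X)_+\|$ with $X_j(x)=\lambda_j\sigma(x)\varepsilon_j(x)$, where the signs are independent and fair. This function has three properties.

- It is convex.
- It is non-decreasing, because its extension to real $\lambda$ is even and convex in each coordinate.
- Prepending zeros to $\lambda$ does not increase it, because $\|S_\tau(y)_+\|\le\|y_+\|$.

Call the steps with lag in $[jw,(j+1)w)$ *block $j$*.

**Lemma 3:** Let $X$ be a bounded centered variable, $\varepsilon$ a fair sign and $\varphi$ a convex function.

(a) If $|X|\le\theta$, then $\mathbb E\varphi(X)\le\mathbb E\varphi(\theta\varepsilon)$.

(b) If $0\le\theta\le\mathbb EX_+$, then $\mathbb E\varphi(\theta\varepsilon)\le\mathbb E\varphi(X)$.

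(c) If $X$ has variance $v$ and is a sum of independent centered terms bounded by $B$, then $\mathbb EX_+\ge(\sqrt v-B)/4$.

Proof: Among centered variables in an interval, the one supported on the endpoints maximizes $\mathbb E\varphi$, as follows by bounding $\varphi$ by its chord. This gives (a).

For (b), replace $X$ by its conditional mean given $\mathbf 1\{X>0\}$. This does not increase $\mathbb E\varphi$. Unless $X=0$, it leaves two values of opposite signs, each of magnitude at least $\mathbb EX_+$. The chord argument now applies to $\theta\varepsilon$.

For (c), we may assume $v\ge B^2$. Then $\mathbb EX^4\le3v^2+B^2v\le4v^2$, and Hölder's inequality gives $2\mathbb EX_+=\mathbb E|X|\ge\sqrt v/2$. ∎

Parts (a) and (b) apply to convex functions of several independent variables, one variable at a time.

**Lemma 4:** Consider a run from $Q^*$ with at most $N$ steps, all of rate at most $w/2$ and lag less than $U$. Let step $t$ use the average of $n_t$ independent copies of $\widehat{\mathcal B}$, where $\alpha_t/n_t\le b$, and define $\xi_t$ from this average. Put $X_j=\sum_{t\in\text{block }j}\alpha_t\xi_t$. Then the final error satisfies

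$$\mathbb E\|e-\Gamma(X)\|\le C\mathcal E.$$

Proof: Write

$$e_t=(1-\alpha_t)e_{t-1}+\alpha_t\big(G(e_{t-1})+\xi_t+\zeta_t\big),$$

and let $e'_t$ solve this recursion without $\zeta_t$. The single-sample terms of $\xi_t$ and of $\xi_t+\zeta_t$ are bounded by $H$. Those of $\zeta_t$ are bounded by $2\|e_{t-1}\|$. All are conditionally centered.

We use a standard comparison, as in Wainwright (2019). Suppose two such recursions start together and their noise terms differ by $p_t$. Let $y_t=(1-\alpha_t)y_{t-1}+\alpha_tp_t$, with $y_0=0$, and let $Y=\max_t\|y_t\|$. Their difference $D_t$ satisfies

$$\|D_t-y_t\|\le(1-\alpha_t/H)\|D_{t-1}-y_{t-1}\|+\alpha_t\gamma Y.$$

Hence $\|D_t\|\le HY$.

The squared coefficients of the single samples in $y_t$ sum to at most $b$. Also $\ln N\le C\iota$. Azuma's inequality and a union bound show that, with probability at least $1-1/T$, the following hold throughout:

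- $\|e_t\|$ and $\|e'_t\|$ are at most $E:=CH^2\sqrt{b\iota}$.
- $\|e_t-e'_t\|\le CHE\sqrt{b\iota}$. Here Azuma's inequality is applied to $\zeta_t\mathbf 1\{\|e_{t-1}\|\le E\}$.
- All partial sums of $\alpha_t\xi_t$ within a block have norm at most $D:=CH\sqrt{bw\iota}$.

Each block has total rate at most $3w/2$. During a block, both $e'$ and the flow from its starting value remain within $C(wE+D)$ of that value. The map $G-I$ is 2-Lipschitz. Thus replacing the block by the flow for the same total time, followed by the kick $X_j$, costs at most $Cw(wE+D)$.

This kick occurs within $w/2$ of lag $jw$. Moving it to lag $jw$ costs at most $wD$, because $\|S_\tau(y+X)-S_\tau(y)-X\|\le2\tau\|X\|$.

By nonexpansiveness, the total error is at most

$$C\big(H^3b\iota+U(wE+D)\big)\le C\mathcal E.$$

The exceptional event contributes at most $CUH/T\le C\mathcal E$. ∎

**Lemma 5:** Let $u$ be the total rate of $\alpha$, and let $n\ge1$ be an integer with $nw\le\min(u,H\iota)$. There is $\lambda\ge0$, supported on $\{0,\dots,n-1\}$, such that

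$$\sum_j\lambda_j\ge\frac{nw}{64}\sqrt{\frac nT}\qquad\text{and}\qquad\Psi(\lambda)\le L_\infty(\alpha)+C\mathcal E.$$

Proof: By Jensen's inequality, replacing one sampled operator by an average of independent copies, or by $\mathcal B$, does not increase the final $\mathbb E\|e_+\|$. Steps that use $\mathcal B$ fix $Q^*$. We may therefore start from $Q^*$ at any step and make any such replacements, while keeping $\mathbb E\|e_+\|\le L_\infty(\alpha)$.

*Case 1: some step of lag less than $nw$ has rate greater than $w/2$.* Let $t$ be the last such step, and let $j$ be its block. Start there, and use $\mathcal B$ in all later steps. Put $\kappa=nw\sqrt{n/T}$. Then

$$\mathbb E(\alpha_t\xi_t(x))_+\ge\frac{w\sigma(x)^2}{4H}\ge\kappa\sigma(x)-\frac{\kappa^2H}{w}.$$

By Lemma 3(b) and nonexpansiveness, we may replace this kick by $\kappa\sigma\varepsilon$ at a cost of

$$\kappa^2H/w\le U^3H/(w^2T)\le C\mathcal E.$$

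An Euler step of size $a$ from $e$ differs from the flow by at most $2a^2\|e\|$. All later rates are at most $w/2$, and the error has norm at most $\kappa H$. So replacing the later steps by $S_{jw}$ costs at most $CUw\kappa H\le C\mathcal E$. Take $\lambda_j=\kappa$ and all other entries zero.

*Case 2: there is no such step.* Start at the first step of lag less than $nw$. Each of the blocks $0,\dots,n-1$ has total rate at least $w/2$. At least $n/2$ of them contain at most $2T/n$ steps. Call these blocks good.

Set $b'=nw/(8T)$, discard zero steps, and take $n_t=\lceil\alpha_t/b'\rceil$. In a good block, the steps with $\alpha_t<b'$ have total rate at most $w/4$. The others have total rate at least $w/4$ and satisfy $\alpha_t/n_t\ge b'/2$. Hence

$$\operatorname{Var}X_j(x)\ge\sigma(x)^2nw^2/(64T),$$

and the single-sample terms of $X_j(x)$ are bounded by $Hb'$.

Take $\lambda_j=w\sqrt{n/T}/32$ on good blocks and zero elsewhere. Lemma 4, Lemma 3(b,c) and (7) give

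$$\Psi(\lambda)\le L_\infty(\alpha)+C\mathcal E+nHb'\le L_\infty(\alpha)+C\mathcal E.\qquad∎$$

**Proof of Theorem 3:** Runs from $0$ and $H\mathbf 1$ with the same samples differ by exactly $H\prod_t(1-\alpha_t/H)\mathbf 1$. Therefore

$$2L_\infty(\alpha)\ge H\prod_t(1-\alpha_t/H)\ge He^{-2u/H}.\tag{8}$$

If $u<1$, the first inequality gives $4L_\infty(\alpha)\ge H$, and we are done. Otherwise, let $n_*$ be the largest power of two with $n_*w\le\min(u,H\iota)$.

*Spreading the rival's noise.* For each $n=1,2,4,\dots,n_*$, take the sequence from Lemma 5 and average its shifts by $0,\dots,8n-1$ places. The result is at least $w\sqrt{n/T}/512$ at every index in $[n-1,8n-1]$.

Now average over the at most $C\iota$ values of $n$. By the properties of $\Psi$, we obtain a sequence $\lambda^*$ such that

$$\Psi(\lambda^*)\le L_\infty(\alpha)+C\mathcal E,\qquad\lambda^*_j\ge\frac{cw}{\iota}\sqrt{\frac{j+1}{T}}\quad(0\le j<8n_*).\tag{9}$$

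*Reducing the geometric run.* Its steps with lag less than $8n_*w$ have total rate at least $4\min(u,H\iota)$. By contraction and (8), resetting the table to $Q^*$ before these steps changes the final table by at most $2L_\infty(\alpha)+H/T$.

The lag of geometric step $i$ is $m(g_i-g_{N-1})$. The rates in block $j<8n_*$ are therefore at most $2(j+1)w/m\le b$. Lemma 4 applies, and it remains to bound $\mathbb E\|\Gamma(X)\|$.

*Comparing the noise.* We have $\operatorname{Var}X_j(x)\le3\sigma(x)^2(j+1)w^2/m$. Bernstein's inequality gives

$$|X_j(x)|\le\theta_j(x):=C_1\Big(\sigma(x)w\sqrt{\iota(j+1)/m}+\iota Hb\Big),$$

except with probability $(dHT)^{-10}$. Neither $C_1$ nor the constant $c$ in (9) depends on $C_0$.

Clip each variable to $[-\theta_j(x),\theta_j(x)]$ and recenter it. By (7), this costs at most $C\mathcal E$ in expectation. The resulting variables are independent, centered and bounded by $2\theta_j(x)$. Moreover,

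$$\|\Gamma(X)\|\le\|\Gamma(X)_+\|+\|\Gamma^{\rm lin}(X)_-\|,$$

and both terms on the right are convex. Lemma 3(a) lets us replace each variable by $2\theta_j(x)\varepsilon_j(x)$.

After this replacement, symmetry and $\Gamma^{\rm lin}\le\Gamma$ show that the expectation of the second term is at most that of the first. Removing the part $2C_1\iota Hb$ of each amplitude costs at most $C(U/w)\iota Hb\le C\mathcal E$. For large $C_0$, the remaining amplitudes are at most $\lambda_j^*\sigma(x)$.

Thus $\mathbb E\|\Gamma(X)\|\le2\Psi(\lambda^*)+C\mathcal E$. Adding the cost of the reset and applying (9) proves the theorem. ∎

## 7 - Conclusions

A nearly optimal learning rate for every environment exists, and it is a geometric sequence. For the losses studied here, complete knowledge of the MDP saves only a logarithmic factor in rounds among non-increasing schedules. In the maximum norm it saves only a polylogarithmic factor among all schedules. The logarithm has a specific source: each scale of depth in the environment needs its own share of the budget, and geometric decay divides the budget equally among scales.

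The results have limitations. They compare final tables of ordinary Q-learning, and make no claim against averaged, variance-reduced or data-dependent methods. They require independent rounds, so they do not cover a continuing Markov trajectory or a behavior policy that changes with the table. The remainder in Theorem 3 is negligible only when $T$ exceeds a large power of $H$, and we do not expect it to be sharp. Reducing that remainder and allowing adaptive exploration remain open.
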